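# Best-of-both-worlds Heavy-tailed Linear Bandits: A Short Proof with a Fixed Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Ito, and Li (2025) showed that one algorithm for heavy-tailed linear bandits can have regret $\mathcal O(\sqrt d\,(\log K)^{1-1/\varepsilon}T^{1/\varepsilon})$ against an adversary and logarithmic regret on stochastic instances. Their proof combines a data-dependent learning rate, an auxiliary regularizer, and exploration by optimal design.

We give a short, self-contained proof of this guarantee that needs none of the three. We run follow-the-regularized-leader (FTRL) with a deterministic learning rate, and take as regularizer a weighted geometric mean of an entropy and a bound on the stability term. Arms that cannot be estimated reliably receive a constant optimistic estimate. The proof consists of three elementary lemmas and one telescoping sum. It covers every Tsallis exponent and corruption level in the original theorem, and it removes an additive term polynomial in $K$. It also yields their bounds for multi-armed bandits.

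## 1 Introduction

In a heavy-tailed bandit problem, the losses are only known to have $\varepsilon$-th moment at most $\sigma$, for some $\varepsilon\in(1,2]$ (Bubeck et al., 2013). A *best-of-both-worlds* (BOBW) algorithm must do well on both adversarial and stochastic losses without being told which it faces. For linear bandits with $K$ arms in dimension $d$, the main theorem of Zhao et al. (2025, Theorem 3 and Corollary 1) provides such an algorithm. The leading terms of its regret in the two regimes are

$$
\sigma^{\frac1\varepsilon}\sqrt d\,(\log K)^{1-\frac1\varepsilon}T^{\frac1\varepsilon}
\qquad\text{and}\qquad
\Big(\frac{\sigma d^{\varepsilon/2}}{\Delta_{\min}}\Big)^{\frac1{\varepsilon-1}}\log K\log T ,
$$

and a corruption level $C$ adds a term that grows as $C^{1/\varepsilon}$.

Much of their proof is spent on the learning rate and on forced exploration. We remove both from the algorithm. Thus we prove their regret guarantee, under the same assumptions, for a simpler explicit FTRL algorithm. We do not reanalyze their learning-rate rule. The contributions are as follows.

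- **A fixed regularizer replaces the adaptive learning rate.** In round $t$, both the penalty and the stability are bounded by a constant times $t^{1/\varepsilon-1}\Psi(p_t)$, where $\Psi$ is the regularizer itself (Proposition 1).
- **A constant estimate replaces exploration.** Mean losses are bounded, so a large bonus is never needed (Lemma 2).
- **The leading arm needs no separate treatment.** A symmetric entropy gives the curvature bound coordinate by coordinate (Lemma 1), and symmetrization gives the moment bound (Lemma 3).
- **One argument covers all three regret theorems of Zhao et al.** Our Theorem 1 and Corollary 1 give the bounds of their Theorems 3 and 2. Our Theorem 2 gives those of their Theorem 1.

The proofs invoke no result from the bandit literature. Table 1 compares the two arguments.

**Table 1: Ingredients of the two proofs for linear bandits.**

| | Zhao et al. (2025) | This paper |
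|---|---|---|
| Inverse learning rate | Recursive, analyzed by dyadic peeling | $3t^{1/\varepsilon}$ |
| Comparison of consecutive iterates | Second regularizer and two imported lemmas | Not needed |
| Forced exploration | Centered design, Kiefer–Wolfowitz theorem | None |
| Stability of FTRL | Imported lemma | AM–GM and completing a square |
| Moment of the estimator | Three-part split around the leading arm | Symmetrization |

### 1.1 Literature Review

**Heavy-tailed Bandits.** Bubeck et al. (2013) analyzed truncated estimators for stochastic multi-armed bandits (MABs). Huang et al. (2022) combined truncation with the $1/\varepsilon$-Tsallis entropy and obtained BOBW bounds under a sign condition on the optimal arm. Zhao et al. (2025) removed that condition and treated the linear case. We take three ideas from them: the bonus that offsets the clipping bias, the mean-centered estimator, and the statement of the moment bound in Lemma 3. Later work studies heavy tails in Markov decision processes (Chen et al., 2026) and with full information (Shibukawa and Ito, 2026). We know of no other proof of the linear bandit theorem.

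**Best-of-Both-Worlds Bandit Algorithms.** The self-bounding argument is due to Wei and Luo (2018) and Zimmert and Seldin (2021). Masoudian and Seldin (2021) refined its logarithm under corruption. Our telescoping is the standard one, as in the short analysis of Tsallis-INF by Lee and Orabona (2025). Regularizing both a coordinate and its complement appears in Zimmert et al. (2019).

For linear bandits with bounded losses, BOBW bounds follow from the reductions of Dann et al. (2023) or from the stability-penalty matching learning rate of Ito et al. (2024). Zhao and Tan (2026) obtain finer instance dependence in the $\sqrt T$ setting. Our regularizer is motivated by two observations of Ito et al. (2024): the product of stability and penalty governs the regret, and a deterministic schedule suffices when the two are proportional. A different composite of Tsallis entropies, a smooth minimum, has been used for causal bandits (arXiv:2612.48989).

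## 2 Preliminaries

**Notations.** The arm set $\mathcal A$ has $K\ge2$ elements, with features $\phi_a\in\mathbb R^d$. Let $\mathcal P$ be the simplex over $\mathcal A$, let $u$ be the uniform distribution, and let $\log_+x=\max\{1,\log x\}$. We write $\rho=1-1/\varepsilon\in(0,1/2]$. Bernoulli's inequality gives

$$
\rho^{1-\varepsilon}=\Big(1+\frac1{\varepsilon-1}\Big)^{\varepsilon-1}\le2. \tag{1}
$$

In round $t$, the environment uses the past to choose a vector $\theta_t$ and the distributions of the losses $\ell_{t,a}$. The learner draws $a_t\sim p_t$ and observes $\ell_{t,a_t}$. Let $\mathbb E_t$ be expectation given the past and the environment's choice in round $t$. The regret is

$$
\operatorname{Reg}_T=\max_{a}\mathbb E\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,a}).
$$

**Definition 1 (Heavy-tailed linear losses).** For known $\varepsilon\in(1,2]$ and $\sigma>0$, and for all $t$ and $a$, we have $\mathbb E_t\ell_{t,a}=\langle\phi_a,\theta_t\rangle$ and $\mathbb E_t|\ell_{t,a}|^\varepsilon\le\sigma$.

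The *adversarial regime* assumes nothing more. The next regime includes stochastic losses ($C=0$) and corrupted stochastic losses.

**Definition 2 (Self-bounding constraint; Zimmert and Seldin, 2021).** Let $C\ge0$ and $\Delta\in\mathbb R_{\ge0}^K$, where $\Delta_{\min}=\min_{a\ne a^*}\Delta_a>0$ for some arm $a^*$. The $(\Delta,C,T)$ constraint is

$$
\mathbb E\sum_{t=1}^T\langle\Delta,p_t\rangle\le\operatorname{Reg}_T+C.
$$

The learner divides all losses by $\sigma^{1/\varepsilon}$. We therefore take $\sigma=1$, except when stating the final bounds in Sections 4.3 and 4.4. All mean losses then lie in $[-1,1]$. The instantaneous regrets $r_{t,a}=\sum_bp_{t,b}\langle\phi_b-\phi_a,\theta_t\rangle$ satisfy

$$
|r_{t,a}|\le2,\qquad\langle p_t,r_t\rangle=0,\qquad\operatorname{Reg}_T=\max_a\mathbb E\sum_{t=1}^Tr_{t,a}. \tag{2}
$$

## 3 Challenges and Technical Insights

This section is motivation only and is not used in the proofs.

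### 3.1 Challenges in the Existing Analysis

FTRL with entropy $h$ and inverse learning rate $\beta_t$ pays a penalty $(\beta_t-\beta_{t-1})h(p_t)$ and a stability cost $\beta_t^{1-\varepsilon}z(p_t)$ in round $t$. In linear bandits the ratio $z/h$ varies widely over the simplex. Zhao et al. therefore update $\beta_t$ from its past values. This requires $h$ not to grow abruptly between rounds, which they enforce with a second regularizer.

A separate difficulty is that the bonus of a poorly covered arm can be very large. They limit it by forced exploration, whose cost must then also enter the learning rate.

### 3.2 Matching Inside the Regularizer

At a fixed $p$, the best balance over $t$ rounds is

$$
\min_{\beta>0}\big\{\beta h(p)+t\beta^{1-\varepsilon}z(p)\big\}\asymp t^{1/\varepsilon}h(p)^{\rho}z(p)^{1/\varepsilon}.
$$

We use the right-hand side as the regularizer. If $z$ is concave, this function is at least as curved at $p_t$ as $\rho\,(tz(p_t)/h(p_t))^{1/\varepsilon}\,h$. The balanced learning rate is thus in force at the current iterate, with no recursion.

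The purpose of the bonus is to make the estimate of $r_{t,a}$ optimistic. By (2), the constant $2$ is already optimistic. When the bonus exceeds $2$, this constant has bias at most twice the bonus, so we use it instead of exploring.

## 4 FTRL with a Stability-Penalty Regularizer

### 4.1 Algorithm

Fix $\alpha\in[1/2,1)$ and define

$$
g_a(p)=p_a(1-p_a),\qquad G(p)=\sum_ag_a(p),\qquad h(p)=\frac1{1-\alpha}\sum_ag_a(p)^\alpha,\qquad H=\frac{K^{1-\alpha}}{1-\alpha}.
$$

Here $G(p)$ is the probability that two independent draws from $p$ differ. By Jensen's inequality,

$$
h(p)\le H\,G(p)^\alpha\le H,\qquad h(u)=H\,G(u)^\alpha. \tag{3}
$$

For $p$ with full support, let $\mu$ and $V$ be the mean and covariance of $\phi_a$ under $a\sim p$. With $V^+$ the pseudoinverse, put

$$
k_p(a,b)=(\phi_a-\mu)^\top V^+(\phi_b-\mu),\qquad v_a(p)=\sum_bp_b|k_p(a,b)|^\varepsilon.
$$

Call a continuous concave function $z:\mathcal P\to[0,\infty)$ *admissible* if, at every $p$ with full support, it is differentiable and satisfies

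$$
z(p)\ge4G(p),\qquad z(p)\ge\sum_ap_av_a(p)\,g_a(p)^{(1-\alpha)(\varepsilon-1)}. \tag{4}
$$

Sections 4.3 and 4.4 give explicit choices of $z$.

> **Algorithm 1.** Given $\alpha$ and an admissible $z$, set $\Psi=h^{\rho}z^{1/\varepsilon}$ and $t_0=H\rho^{-\varepsilon}$. For $t=1,2,\dots$:
>
> 1. Let $p_t$ maximize $F_t(p)=\big\langle p,\sum_{\tau<t}\hat r_\tau\big\rangle+3t^{1/\varepsilon}\Psi(p)$ over $\mathcal P$.
> 2. Draw $a_t\sim p_t$ and observe $\ell_{t,a_t}$.
> 3. For each arm $a$, compute the raw estimate, threshold, and bonus
> $$\tilde r_{t,a}=-k_{p_t}(a,a_t)\,\ell_{t,a_t},\qquad s_{t,a}=\rho\Big(\frac{t\,z(p_t)}{h(p_t)}\Big)^{1/\varepsilon}g_a(p_t)^{\alpha-1},\qquad b_{t,a}=v_a(p_t)\,s_{t,a}^{1-\varepsilon}.$$
> 4. Set
> $$\hat r_{t,a}=\begin{cases}\tilde r_{t,a}\mathbf 1\{|\tilde r_{t,a}|\le s_{t,a}\}+b_{t,a}&\text{if }t>t_0\text{ and }b_{t,a}\le2,\\ 2&\text{otherwise.}\end{cases}$$

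Step 1 is a concave maximization. Lemma 1 shows that its solution is unique and has full support. The algorithm does not need $T$, $\Delta$, or $C$.

### 4.2 Analysis

**Proposition 1.** *Algorithm 1 satisfies*

$$
\operatorname{Reg}_T\le15\sum_{t=1}^Tt^{-\rho}\,\mathbb E\Psi(p_t). \tag{5}
$$

*If $\Psi^\varepsilon\le B$ on $\mathcal P$, then in the adversarial regime*

$$
\operatorname{Reg}_T\le30\,(BT)^{1/\varepsilon}. \tag{6}
$$

*Suppose also that the $(\Delta,C,T)$ constraint holds and that $\Psi(p)^\varepsilon\le\zeta\langle\Delta,p\rangle$ on $\mathcal P$. Then, for every $U>0$,*

$$
\operatorname{Reg}_T\le60^{1/\rho}\,\iota+60\,C^{1/\varepsilon}\iota^{\rho}+60\,U^{1/\varepsilon},\qquad\iota=\zeta^{\frac1{\varepsilon-1}}\log_+\frac{BT}{U}. \tag{7}
$$

The proof is in Appendix A.1. The parameter $U$ belongs only to the analysis. The choice $U=\zeta^{1/\rho}+\zeta C$ gives $U^{1/\varepsilon}\le\iota+C^{1/\varepsilon}\iota^\rho$, and hence $\operatorname{Reg}_T=\mathcal O(\iota+C^{1/\varepsilon}\iota^\rho)$. As in Zhao et al., the constant in gap-dependent $\mathcal O(\cdot)$ bounds is exponential in $1/(\varepsilon-1)$.

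### 4.3 Application: Best-of-Both-Worlds Heavy-tailed Linear Bandits

Put

$$
\gamma=1-\alpha(\varepsilon-1)\in(0,1),\qquad S_\alpha=\Big(\sum_{a\ne a^*}\Delta_a^{-\frac{\alpha}{1-\alpha}}\Big)^{1-\alpha}.
$$

**Theorem 1.** *Fix any $\alpha\in[1/2,1)$. For heavy-tailed linear bandits, Algorithm 1 with $z=4d^{\varepsilon/2}G^\gamma$ satisfies (6) in the adversarial regime and (7) under a $(\Delta,C,T)$ constraint, with*

$$
B=4\sigma d^{\varepsilon/2}\Big(\frac{K^{1-\alpha}}{1-\alpha}\Big)^{\varepsilon-1}\qquad\text{and any}\qquad\zeta\ge16\,\sigma d^{\varepsilon/2}\Big(\frac{S_\alpha}{1-\alpha}\Big)^{\varepsilon-1}\Delta_{\min}^{-\gamma}.
$$

**Corollary 1.** *Take $\alpha=1-1/(2\log_+K)$. In the adversarial regime,*

$$
\operatorname{Reg}_T\le120\,\sigma^{1/\varepsilon}\sqrt d\,(\log_+K)^{1-1/\varepsilon}\,T^{1/\varepsilon}.
$$

*Under a $(\Delta,C,T)$ constraint, $\operatorname{Reg}_T=\mathcal O(\iota_0+C^{1/\varepsilon}\iota_0^{1-1/\varepsilon})$, where*

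$$
\iota_0=M\log_+\frac{\Delta_{\min}T}{M+C},\qquad M=\Big(\frac{\sigma d^{\varepsilon/2}}{\Delta_{\min}}\Big)^{\frac1{\varepsilon-1}}\log_+K.
$$

Both are proved in Appendix A.2. They compare with Theorem 3 of Zhao et al. as follows.

- **Leading terms.** Up to absolute constants, (6) is the first term of their adversarial bound, and our smallest $\zeta$ is their $\zeta(\Delta)$. This holds for every $\alpha$.
- **The logarithm.** Theirs is $\log_+(h_1z_{\max}T/U)$ with $U=\zeta^{1/\rho}+C$, and $B$ is at most four times their bound on $h_1z_{\max}$. This choice of $U$ is allowed in (7) and gives $U^{1/\varepsilon}\le\iota+C^{1/\varepsilon}$. The same $C^{1/\varepsilon}$ arises in the last step of their proof, which absorbs it into the corruption term. That absorption is valid when $\zeta\gtrsim1$, for instance when $\Delta_{\min}\le1\le\sigma$. The choice $U=\zeta^{1/\rho}+\zeta C$ works at every scale.
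- **Remainders.** Their $T^{1/3}$ term, their second logarithmic term $\iota'$, and their additive term $\kappa$ do not appear here. In their Corollary 1, $\kappa\gtrsim\beta_1+\sigma K\beta_1^{1-\varepsilon}\ge(\sigma K)^{1/\varepsilon}$ for every initial rate $\beta_1$. Our Corollary 1 depends on $K$ only logarithmically.

### 4.4 Application: Best-of-Both-Worlds Heavy-tailed Multi-Armed Bandits

MABs are the case in which $\phi_a=e_a$ is the standard basis of $\mathbb R^K$.

**Theorem 2.** *For heavy-tailed MABs, Algorithm 1 with $\alpha=1/\varepsilon$ and $z=4\sum_ag_a^{1/\varepsilon}$ satisfies (6) and (7) in the respective regimes, with*

$$
B=8\sigma K^{\varepsilon-1},\qquad\zeta=32\,\sigma\Big(\sum_{a\ne a^*}\Delta_a^{-\frac1{\varepsilon-1}}\Big)^{\varepsilon-1}.
$$

The proof is in Appendix A.3. Taking $U=B$ gives $\iota=\mathcal O\big(\sum_{a\ne a^*}(\sigma/\Delta_a)^{1/(\varepsilon-1)}\log_+T\big)$ and a remainder $\mathcal O(\sigma^{1/\varepsilon}K^\rho)$. This recovers both bounds in Theorem 1 of Zhao et al.

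## 5 Conclusions and Future Works

When the stability bound is concave, it can be built into the regularizer, and a deterministic learning rate then gives BOBW regret. Bounded means also make forced exploration unnecessary. It would be natural to try the same regularizer for graph feedback and contextual bandits, where stability-penalty matching has been applied. Like the original result, ours requires knowledge of $\varepsilon$ and $\sigma$.

## Appendix A. Omitted Proofs in Section 4

The three lemmas used here are proved in Appendix B.

### A.1 Proof of Proposition 1

By Lemma 1, $p_t$ is the unique maximizer of $F_t$, so it depends continuously on $\sum_{\tau<t}\hat r_\tau$. By induction on $t$, each $p_t$ stays in a compact set of full-support distributions and each $\hat r_t$ is bounded. All expectations below therefore exist.

Let $\Phi_0=0$ and $\Phi_t=\max_p\{F_t(p)+\langle p,\hat r_t\rangle\}$. Since $\Psi\ge0$, we have $\Phi_T\ge\sum_{t\le T}\hat r_{t,a}$ for every $a$. Moreover $\mathbb E_t\hat r_{t,a}\ge r_{t,a}$, by (2) when $t\le t_0$ and by Lemma 2 otherwise. Hence

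$$
\operatorname{Reg}_T\le\mathbb E\Phi_T=\sum_{t=1}^T\mathbb E\Big[\underbrace{F_t(p_t)-\Phi_{t-1}}_{\text{penalty}}+\underbrace{\Phi_t-F_t(p_t)}_{\text{stability}}\Big].
$$

**Bounding Penalty Term.** Evaluating the maximum that defines $\Phi_{t-1}$ at $p_t$ gives

$$
F_t(p_t)-\Phi_{t-1}\le3\big(t^{1/\varepsilon}-(t-1)^{1/\varepsilon}\big)\Psi(p_t)\le3t^{-\rho}\Psi(p_t).
$$

For $t=1$ this holds with equality.

**Bounding Stability Term.** Suppose $t>t_0$. For $p\in\mathcal P$, write $\delta_a=\sqrt{p_a}-\sqrt{p_{t,a}}$, so that $p_a=p_{t,a}+2\sqrt{p_{t,a}}\,\delta_a+\delta_a^2$. Apply Lemma 1, then the bound $\hat r_{t,a}\le2s_{t,a}$ from Lemma 2, and then complete the square:

$$
\begin{aligned}
F_t(p)+\langle p,\hat r_t\rangle-F_t(p_t)
&\le\sum_a\big(p_a\hat r_{t,a}-3s_{t,a}\delta_a^2\big)\\
&\le\sum_a\big(p_{t,a}\hat r_{t,a}+2\sqrt{p_{t,a}}\,\hat r_{t,a}\delta_a-s_{t,a}\delta_a^2\big)\\
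&\le\sum_ap_{t,a}\big(\hat r_{t,a}+\hat r_{t,a}^2/s_{t,a}\big).
\end{aligned}
$$

Maximize over $p$ and take expectations. Lemma 2, the identity $\langle p_t,r_t\rangle=0$, (4), and (1) give

$$
\mathbb E_t[\Phi_t-F_t(p_t)]\le6\sum_ap_{t,a}b_{t,a}\le6\rho^{1-\varepsilon}\Big(\frac{t\,z(p_t)}{h(p_t)}\Big)^{-\rho}z(p_t)\le12\,t^{-\rho}\Psi(p_t).
$$

Now suppose $t\le t_0$. All estimates so far equal $2$, so the stability term is $2$ and $p_t$ maximizes $\Psi$. Since $G(u)\ge1/2$, (3) and (4) give $\Psi(p_t)\ge\Psi(u)\ge(H/2)^\rho2^{1/\varepsilon}\ge H^\rho$. Therefore $t^{-\rho}\Psi(p_t)\ge(H/t_0)^\rho=\rho^{\varepsilon-1}\ge1/2$, and the stability term is again at most $12\,t^{-\rho}\Psi(p_t)$.

Adding the two bounds proves (5).

**Regret in Adversarial Regime.** Substitute $\Psi\le B^{1/\varepsilon}$ in (5) and use $\sum_{t\le n}t^{-\rho}\le2n^{1/\varepsilon}$, which holds for all real $n>0$. This proves (6).

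**Regret under a Self-bounding Constraint.** We may assume $R=\operatorname{Reg}_T>0$. Split (5) at $n=U/B$. As above, the rounds $t\le n$ contribute at most $30U^{1/\varepsilon}$. For the other rounds we have

$$
\sum_{n<t\le T}\frac1t\le2\log_+\frac{BT}U,\qquad\sum_{t=1}^T\mathbb E[\Psi(p_t)^\varepsilon]\le\zeta(R+C).
$$

Hölder's inequality now gives

$$
R\le30U^{1/\varepsilon}+15\Big(2\log_+\frac{BT}U\Big)^{\rho}\big(\zeta(R+C)\big)^{1/\varepsilon}
\le30U^{1/\varepsilon}+30\,\iota^\rho C^{1/\varepsilon}+30\,\iota^\rho R^{1/\varepsilon}.
$$

If the last term is at most $R/2$, move it to the left. Otherwise $R\le60^{1/\rho}\iota$. In both cases (7) holds. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Multiplying the losses, $\Delta$, and $C$ by $c>0$ multiplies $B$ by $c^\varepsilon$ and $\zeta$ by $c^{\varepsilon-1}$. If $U$ is multiplied by $c^\varepsilon$, both sides of (6) and (7) scale by $c$. It thus suffices to treat $\sigma=1$, here and in Appendix A.3.

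**Verifying Admissibility.** The function $z=4d^{\varepsilon/2}G^\gamma$ is concave and at least $4G$, because $G$ is concave, $G\le1$, and $\gamma\in(0,1)$. The second condition in (4) follows from Lemma 3, the bound $g_a\le G$, and the identity $(1-\alpha)(\varepsilon-1)+2-\varepsilon=\gamma$.

**Verifying the Bounds on $\Psi$.** By (3), $\Psi^\varepsilon=h^{\varepsilon-1}z\le4d^{\varepsilon/2}H^{\varepsilon-1}=B$.

Next, $g_a\le p_a$ and $g_{a^*}\le\sum_{a\ne a^*}p_a$. Subadditivity of $x^\alpha$ and Hölder's inequality give

$$
G(p)\le\frac{2\langle\Delta,p\rangle}{\Delta_{\min}},\qquad\sum_ag_a(p)^\alpha\le2\sum_{a\ne a^*}p_a^\alpha\le2S_\alpha\langle\Delta,p\rangle^\alpha. \tag{8}
$$

Since $\alpha(\varepsilon-1)+\gamma=1$, it follows that

$$
\Psi(p)^\varepsilon\le4d^{\varepsilon/2}\Big(\frac{2S_\alpha}{1-\alpha}\Big)^{\varepsilon-1}\Big(\frac2{\Delta_{\min}}\Big)^{\gamma}\langle\Delta,p\rangle\le\zeta\langle\Delta,p\rangle.
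$$

Proposition 1 now proves Theorem 1.

For Corollary 1, the chosen $\alpha$ gives $\log_+K\le H\le4\log_+K$. Since $S_\alpha\le K^{1-\alpha}\Delta_{\min}^{-\alpha}$, we may take $\zeta=4B/\Delta_{\min}$. Then $M\le\zeta^{1/(\varepsilon-1)}=\mathcal O(M)$. Apply (6), and apply (7) with $U=\zeta^{1/\rho}+\zeta C$. ∎

### A.3 Proof of Theorem 2

Here $V=\operatorname{diag}(p)-pp^\top$ and $e_a-p=Ve_a/p_a$. Hence $k_p(a,b)=V_{ab}/(p_ap_b)=\mathbf 1\{a=b\}/p_a-1$, and

$$
p_av_a(p)=p_a^{2-\varepsilon}(1-p_a)^\varepsilon+p_a(1-p_a)\le2g_a(p)^{2-\varepsilon}.
$$

For $\alpha=1/\varepsilon$ we have $(1-\alpha)(\varepsilon-1)+2-\varepsilon=1/\varepsilon$. So the concave function $z=4\sum_ag_a^{1/\varepsilon}\ge4G$ is admissible. By (1), (3), and (8),

$$
\Psi(p)^\varepsilon=4\rho^{1-\varepsilon}\Big(\sum_ag_a(p)^{1/\varepsilon}\Big)^\varepsilon\le\min\big\{8K^{\varepsilon-1},\ 32\,S_{1/\varepsilon}^{\,\varepsilon}\langle\Delta,p\rangle\big\}.
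$$

Apply Proposition 1. ∎

## Appendix B. Properties of the Regularizer and the Estimator

The first lemma shows that the thresholds $s_{t,a}$ measure the curvature of $F_t$.

**Lemma 1.** *Any maximizer $p_t$ of $F_t$ has full support, and for all $p\in\mathcal P$,*

$$
F_t(p)\le F_t(p_t)-3\sum_as_{t,a}\big(\sqrt{p_a}-\sqrt{p_{t,a}}\big)^2.
$$

*Proof.* Write $q=p_t$.

**Full Support.** Suppose some coordinate of $q$ is zero, and let $q'=(1-\tau)q+\tau u$ with $\tau\in(0,1)$. The functions $g_a^\alpha$ and $z$ are concave and nonnegative, and $z(u)\ge2$. At the zero coordinate, $g_a(q')\ge\tau/(2K)$. Thus

$$
h(q')\ge(1-\tau)h(q)+\Big(\frac\tau{2K}\Big)^\alpha,\qquad z(q')\ge(1-\tau)z(q)+\tau.
$$

Hölder's inequality gives $\Psi(q')\ge(1-\tau)\Psi(q)+(2K)^{-\alpha\rho}\tau^{1-\rho(1-\alpha)}$. The last exponent is below $1$, while the linear part of $F_t$ changes by $\mathcal O(\tau)$. So $F_t(q')>F_t(q)$ for small $\tau$, a contradiction.

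**Curvature of $h$.** Fix $a$, and put $x=g_a(p)$ and $y=g_a(q)>0$. AM–GM for $x$ and $\sqrt{xy}$, with weights $2\alpha-1$ and $2-2\alpha$, gives

$$
x^\alpha y^{1-\alpha}\le(2\alpha-1)x+(2-2\alpha)\sqrt{xy}=y+\alpha(x-y)-(1-\alpha)(\sqrt x-\sqrt y)^2.
$$

Substitute $x-y=(1-2q_a)(p_a-q_a)-(p_a-q_a)^2$ and use $\alpha\ge1-\alpha$:

$$
x^\alpha y^{1-\alpha}\le y+\alpha(1-2q_a)(p_a-q_a)-(1-\alpha)\big[(p_a-q_a)^2+(\sqrt x-\sqrt y)^2\big].
$$

The plane vectors $(p_a,\sqrt x)$ and $(q_a,\sqrt y)$ have lengths $\sqrt{p_a}$ and $\sqrt{q_a}$. By the triangle inequality, the bracket is at least $(\sqrt{p_a}-\sqrt{q_a})^2$. Multiplying by $y^{\alpha-1}/(1-\alpha)$ and summing over $a$ yields

$$
h(p)\le h(q)+\langle\nabla h(q),p-q\rangle-D,\qquad D=\sum_ag_a(q)^{\alpha-1}(\sqrt{p_a}-\sqrt{q_a})^2. \tag{9}
$$

**Curvature of $\Psi$.** By AM–GM, followed by (9) and the concavity of $z$,

$$
\Psi(p)\le\Psi(q)\Big(\rho\,\frac{h(p)}{h(q)}+\frac1\varepsilon\,\frac{z(p)}{z(q)}\Big)\le\Psi(q)+\langle\nabla\Psi(q),p-q\rangle-\rho\Big(\frac{z(q)}{h(q)}\Big)^{1/\varepsilon}D.
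$$

Multiply by $3t^{1/\varepsilon}$ and add the linear part of $F_t$. The first-order term $\langle\nabla F_t(q),p-q\rangle$ vanishes because $q$ is an interior maximizer. ∎

The second lemma shows that the estimate is optimistic, at a cost proportional to the bonus.

**Lemma 2.** *For $t>t_0$ and every arm $a$,*

$$
\hat r_{t,a}\le2s_{t,a},\qquad\mathbb E_t\hat r_{t,a}\ge r_{t,a},\qquad\mathbb E_t\big[\hat r_{t,a}+\hat r_{t,a}^2/s_{t,a}\big]\le r_{t,a}+6b_{t,a}.
$$

*Proof.* All functions are evaluated at $p_t$. Full support puts $\phi_a-\mu$ in the range of $V$, and $\sum_cp_{t,c}(\phi_c-\mu)\phi_c^\top=V$. Therefore

$$
\mathbb E_t\tilde r_{t,a}=-(\phi_a-\mu)^\top V^+V\theta_t=r_{t,a},\qquad\mathbb E_t|\tilde r_{t,a}|^\varepsilon\le v_a.
$$

By (3) and (4), $h\,g_a^{(1-\alpha)\varepsilon}\le HG^\alpha G^{1-\alpha}\le Hz/4$. Hence $s_{t,a}^\varepsilon\ge4t/t_0\ge4$, and so $s_{t,a}\ge2$. We now drop the subscripts and consider two cases.

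Suppose $b\le2$. Then $\hat r\le s+b\le2s$. Clipping changes the mean by at most $s^{1-\varepsilon}v=b$, so $r\le\mathbb E_t\hat r\le r+2b$. The clipped variable has second moment at most $s^{2-\varepsilon}v=sb$, so $\mathbb E_t\hat r^2\le2sb+2b^2\le4sb$.

Suppose $b>2$. Then $\hat r=2\le s$. By (2), $r\le\hat r\le r+4\le r+2b$. Also $\hat r^2/s\le2\le b$. ∎

The last lemma shows that the average moment of the estimator is small when $p$ is concentrated.

**Lemma 3.** *If $p$ has full support, then $\sum_ap_av_a(p)\le(4d)^{\varepsilon/2}G(p)^{2-\varepsilon}$.*

*Proof.* Draw $a,a',b,b'$ independently from $p$, and let $W=(\phi_a-\phi_{a'})^\top V^+(\phi_b-\phi_{b'})$. Then

$$
\mathbb E[W\mid a,b]=k_p(a,b),\qquad\mathbb EW^2=4\operatorname{tr}(V^+VV^+V)\le4d,\qquad\mathbb P(W\ne0)\le G(p)^2.
$$

By the inequalities of Jensen and Hölder,

$$
\sum_ap_av_a(p)=\mathbb E|k_p(a,b)|^\varepsilon\le\mathbb E|W|^\varepsilon\le(\mathbb EW^2)^{\varepsilon/2}\,\mathbb P(W\ne0)^{1-\varepsilon/2}\le(4d)^{\varepsilon/2}G(p)^{2-\varepsilon}.\qquad∎
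$$
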